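\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\lmin}{\lambda_{\min}}
\newcommand{\dif}{\,\mathrm{d}}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{A Short Proof of the Regret Bounds for Hierarchical Inference at the Edge}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In Hierarchical Inference (HI), an edge device classifies each data sample with a small model, and offloads it to a server at cost $\beta$ if the model's confidence is below a threshold. Moothedath, Champati, and Gross proposed two algorithms for learning this threshold, HIL-F for full feedback and HIL-N for no-local feedback, and bounded their regret by two separate analyses. We derive both bounds from one deterministic inequality, which we prove from scratch in a few lines. Each round is described by a single number, the saving from accepting the local inference. Substituting the true savings gives the HIL-F bound $\sqrt{n\ln(1/\lmin)/2}$, where $n$ is the number of samples and $\lmin$ is the length of the shortest interval into which their confidence values cut $[0,1]$. Substituting the estimated savings and taking the mean gives the HIL-N bound, with its estimation term divided by four. After tuning, the regret of HIL-N is at most $\frac32 n^{2/3}(\beta\ln(1/\lmin))^{1/3}$. The algorithms and the assumptions are unchanged.
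\end{abstract}

\section{Introduction}\label{sec:intro}
\IEEEPARstart{A}{n} Edge Device (ED) such as a sensor can host only a small machine learning model (S-ML), whose inferences are cheap but often wrong. A large model (L-ML) on a server is more accurate, but reaching it costs time, energy, and bandwidth. Under \textit{Hierarchical Inference} (HI), the ED runs the S-ML first and offloads the sample only if the S-ML's confidence is below a threshold. A good threshold depends on the data and has to be learnt online.

Moothedath, Champati, and Gross~\cite{MCG} formulated this learning problem and solved it with exponential weights on the continuum of thresholds. Their main results are two regret bounds. With full feedback, their algorithm HIL-F with learning rate $\eta$ satisfies \cite[Theorem~1]{MCG}
\begin{equation}\label{eq:oldF}
R_n\le \frac{n\eta}{8}+\frac1\eta\ln\frac1{\lmin}.
\end{equation}
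With no-local feedback, the ED never learns whether an accepted inference was correct. Their algorithm HIL-N then forces an offload with probability $\epsilon$ and satisfies \cite[Theorem~2]{MCG}
\begin{equation}\label{eq:oldN}
R_n\le n\beta\epsilon+\frac{n\eta}{2\epsilon}+\frac1\eta\ln\frac1{\lmin}.
\end{equation}

There is an apparent reason to prove these separately. The proof of \eqref{eq:oldF} uses Hoeffding's lemma, which charges the square of the range of the losses. HIL-N works with estimated losses in $[0,1/\epsilon]$, so the same proof seems to give $n\eta/(8\epsilon^2)$, and hence regret of order $n^{3/4}$ instead of $n^{2/3}$. Accordingly, \eqref{eq:oldN} is proved in~\cite{MCG} by a second and longer argument based on a quadratic expansion of the weights.

We show that the second argument can be dropped. In any one round the estimated loss takes only two values, one on each side of the confidence value, and the algorithm depends only on their difference $x_t$. Once the exploration coins are fixed, $x_t$ is a number, and the round can be charged $\eta x_t^2/8$. Now $|x_t|$ can be of order $1/\epsilon$, but only with probability $\epsilon$, and indeed $\E[x_t^2]\le1/\epsilon$.

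Our contributions are the following.
\begin{itemize}
\item We give one self-contained proof of \eqref{eq:oldF} and \eqref{eq:oldN}, for all $\eta>0$ and $\epsilon\in(0,1]$. It consists of Lemma~\ref{lem:main} and the two substitutions in Appendices~\ref{app:F} and~\ref{app:N}.
\item The same proof replaces $n\eta/(2\epsilon)$ in \eqref{eq:oldN} by $n\eta/(8\epsilon)$, which lowers the tuned bound by a factor of $4^{1/3}$.
\end{itemize}

Section~\ref{sec:related} reviews earlier work, and Section~\ref{sec:model} states the model. Section~\ref{sec:background} proves the lemma, which Sections~\ref{sec:F} and~\ref{sec:N} apply to the two algorithms. Section~\ref{sec:compare} compares the proofs, and Section~\ref{sec:conclusion} concludes.

\section{Related Work}\label{sec:related}
\textbf{\textit{Learning for HI:}}
The model, both algorithms, and the use of an interval of length $\lmin$ containing the best threshold are from~\cite{MCG}. Later work uses exponential weights to remove the dependence on $\lmin$~\cite{HedgeHI} and to learn two thresholds under asymmetric costs~\cite{H2T2}. Logarithmic regret is possible when correctness is random with a probability that increases with confidence~\cite{LCB}. These works change the algorithm or the model, whereas we keep both.

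\textbf{\textit{Exponential Weights:}}
Bounding the total weight from above and below is the classical method of~\cite{LW,FS}. Its combination with Hoeffding's lemma~\cite{Hoeffding} is in \cite[Theorem~2.2]{CBL}. Bounds that allow signed losses, are invariant under translation, and adapt to the range of each round were developed by Cesa-Bianchi, Mansour, and Stoltz~\cite{CMS}. Lemma~\ref{lem:main} is an elementary inequality of this known kind, and the calculus step in its proof is Hoeffding's. What we add is the observation that it carries the whole analysis of HIL-N as well.

\textbf{\textit{Partial Feedback:}}
The estimator in HIL-N comes from label-efficient prediction~\cite{CLS}. The usual analysis there uses $e^{-y}\le1-y+y^2/2$ for $y\ge0$ \cite[Chapter~6]{CBL}, and \cite{MCG} follows it. A second-order bound is also used for the related apple tasting problem, where a different estimator gives regret of order $\sqrt n$~\cite{Apple}. Closest to our treatment is that of Castro, Hellstr\"om, and van Erven~\cite{CHE}. For binary prediction with finitely many experts, they work with the exact two-point expression for an importance-weighted update. They use it to find adaptive query probabilities that preserve the full-information bound. We use it to analyse a given algorithm with a fixed query probability.

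\section{System Model and Problem Statement}\label{sec:model}
\subsection*{System Costs and Feedback Settings}
As in~\cite{MCG}, we fix an arbitrary sequence of $n$ samples. For sample $t$, let $p_t\in(0,1]$ be the maximum softmax value of the S-ML. Let $Y_t=1$ if the S-ML inference is wrong and $Y_t=0$ otherwise. After seeing $p_t$, the ED either accepts the inference at cost $Y_t$ or offloads at a known cost $\beta\in[0,1)$. Accepting therefore \emph{saves} $\beta-Y_t$, which may be negative. A threshold $\theta\in[0,1]$ accepts when $\theta\le p_t$, so its loss is
\begin{equation}\label{eq:loss}
l_t(\theta)=\beta-(\beta-Y_t)\,\ind\{\theta\le p_t\}.
\end{equation}
Under \textit{full feedback}, $Y_t$ is revealed after every round. Under \textit{no-local feedback}, it is revealed only after an offload.

Let $\lmin$ be the smallest distance between distinct points of $P=\{0,p_1,\dots,p_n,1\}$. This is the definition used in the proofs of \cite[Appendix~A]{MCG}.\footnote{The end points have to be counted. Take $Y_t=1$ for all $t$, $p_1=1/2$, and $p_t=1-\xi$ for $t\ge2$. As $\xi\to0$, HIL-F accepts every sample after the first with probability tending to one. Its regret is then at least $(n-1)(1-\beta)$ in the limit, although the two softmax values stay far apart.}

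\subsection*{Problem Statement}
Let $\theta^*$ minimise $\sum_t l_t(\theta)$, and let $a_t=\ind\{\theta^*\le p_t\}$ be its decisions. Sums and products over $t$ run from $1$ to $n$. The regret $R_n$ of an algorithm is its expected total cost minus $\sum_t l_t(\theta^*)$. If $A_t$ is the indicator that the algorithm accepts sample $t$, its cost in that round is $\beta-(\beta-Y_t)A_t$. Hence the quantity to be bounded is
\begin{equation}\label{eq:regret}
R_n=\sum_t\big(a_t-\E[A_t]\big)(\beta-Y_t).
\end{equation}

\section{Background and Preliminary Analysis}\label{sec:background}
At the end of round $t$, both algorithms credit a saving $x_t$, true or estimated, to the thresholds that would have accepted. Given $\eta>0$ and real numbers $x_1,\dots,x_n$, define
\begin{gather}
w_1(\theta)=1,\qquad w_{t+1}(\theta)=w_t(\theta)\,e^{\eta x_t\ind\{\theta\le p_t\}},\label{eq:w}\\
W_t=\int_0^1w_t(\theta)\dif\theta,\qquad q_t=\frac1{W_t}\int_0^{p_t}w_t(\theta)\dif\theta.\label{eq:q}
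\end{gather}
In~\cite{MCG} the update is written with the loss $\beta-x_t\ind\{\theta\le p_t\}$. This multiplies all weights by a further $e^{-\eta\beta}$ in each round and gives the same $q_t$.

\begin{lemma}\label{lem:main}
For all $\eta>0$ and all real $x_1,\dots,x_n$,
\begin{equation}\label{eq:main}
\sum_t(a_t-q_t)\,x_t\le\frac\eta8\sum_t x_t^2+\frac1\eta\ln\frac1{\lmin}.
\end{equation}
\end{lemma}
\begin{proof}
For $q\in[0,1]$, the function $h(s)=\ln(1-q+qe^s)$ has $h(0)=0$, $h'(0)=q$, and $h''=h'(1-h')\le1/4$. Thus $h(s)\le qs+s^2/8$ for every real $s$.

The thresholds that make the same $n$ decisions as $\theta^*$ cover an interval between consecutive points of $P$, whose length is at least $\lmin$. Round $t$ multiplies a fraction $q_t$ of the total weight by $e^{\eta x_t}$ and leaves the rest unchanged. Since $W_1=1$, these facts give
\begin{align*}
\lmin\,e^{\eta\sum_t a_tx_t}\le W_{n+1}&=\prod_t\big(1-q_t+q_te^{\eta x_t}\big)\\
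&\le e^{\eta\sum_t q_tx_t+\frac{\eta^2}{8}\sum_t x_t^2}.
\end{align*}
Take logarithms and divide by $\eta$.
\end{proof}

The lemma restricts neither the sign nor the size of $x_t$. It can therefore be applied to every realisation of a random sequence.

\section{Full Feedback}\label{sec:F}
HIL-F, restated in Algorithm~\ref{alg:F}, accepts with probability $q_t$ and credits the true saving. By \eqref{eq:loss}, it is the same as \cite[Algorithm~1]{MCG}. The interval splitting described there evaluates the integrals in \eqref{eq:q} exactly, so it plays no part in the analysis.

\begin{algorithm}[t]
\caption{HIL-F \cite{MCG}}\label{alg:F}
\begin{algorithmic}[1]
\FOR{$t=1,\dots,n$}
\STATE Observe $p_t$ and compute $q_t$ from \eqref{eq:q}.
\STATE Draw $Q_t\sim\mathrm{Bernoulli}(q_t)$.
\STATE Accept if $Q_t=1$, and offload otherwise.
\STATE Apply \eqref{eq:w} with $x_t=\beta-Y_t$.
\ENDFOR
\end{algorithmic}
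\end{algorithm}

\begin{theorem}\label{thm:F}
For every $\eta>0$, the regret of HIL-F satisfies
\[
R_n\le\frac{n\eta}8+\frac1\eta\ln\frac1{\lmin}.
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{app:F}.
\end{proof}

For $\lmin<1$, the choice $\eta=\sqrt{8\ln(1/\lmin)/n}$ gives $R_n\le\sqrt{n\ln(1/\lmin)/2}$.

\section{No-Local Feedback}\label{sec:N}
HIL-N, restated in Algorithm~\ref{alg:N}, tosses an independent coin $Z_t$ with mean $\epsilon$ and offloads whenever $Z_t=1$. The pseudo loss of \cite[Algorithm~2]{MCG} is $Y_tZ_t/\epsilon$ for $\theta\le p_t$ and $\beta$ otherwise. The saving it credits is therefore
\begin{equation}\label{eq:x}
x_t=\beta-Y_tZ_t/\epsilon .
\end{equation}
The ED can always compute this, since $Y_t$ is needed only when $Z_t=1$.

\begin{algorithm}[t]
\caption{HIL-N \cite{MCG}}\label{alg:N}
\begin{algorithmic}[1]
\FOR{$t=1,\dots,n$}
\STATE Observe $p_t$ and compute $q_t$ from \eqref{eq:q}.
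\STATE Draw $Q_t\sim\mathrm{Bernoulli}(q_t)$ and $Z_t\sim\mathrm{Bernoulli}(\epsilon)$.
\STATE Accept if $Q_t=1$ and $Z_t=0$, and offload otherwise.
\STATE Apply \eqref{eq:w} with $x_t=\beta-Y_tZ_t/\epsilon$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:N}
For every $\eta>0$ and $\epsilon\in(0,1]$, the regret of HIL-N satisfies
\begin{equation}\label{eq:newN}
R_n\le n\beta\epsilon+\frac{n\eta}{8\epsilon}+\frac1\eta\ln\frac1{\lmin}.
\end{equation}
In particular, \eqref{eq:oldN} holds.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:N}.
\end{proof}

The product of the three terms in \eqref{eq:newN} does not depend on $\eta$ or $\epsilon$. By the inequality of arithmetic and geometric means, their sum is smallest when they are equal. The same is true of \eqref{eq:oldN}, which replaces the Hessian test in \cite[Lemma~2]{MCG}. This leads to the following parameters.

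\begin{corollary}\label{cor}
Let $\beta>0$ and $\Lambda=\ln(1/\lmin)>0$. Run HIL-N with $\eta=\Lambda/B$ and $\epsilon=\min\{1,B/(n\beta)\}$.
\begin{enumerate}
\item If $B=\frac12(n^2\beta\Lambda)^{1/3}$, then $R_n\le\frac32\,n^{2/3}(\beta\Lambda)^{1/3}$.
\item If $B=(n^2\beta\Lambda/2)^{1/3}$, then $R_n\le\frac94\,n^{2/3}(\beta\Lambda/2)^{1/3}$.
\end{enumerate}
\end{corollary}
\begin{proof}
See Appendix~\ref{app:cor}.
\end{proof}

\noindent\textbf{\textit{Remarks:}}
\begin{enumerate}
\item The second choice gives exactly the parameters of \cite[Corollary~2]{MCG}, where the bound has $3$ in place of $9/4$.
\item Varying offload costs and an imperfect L-ML need no new argument, as Appendix~\ref{app:imperfect} shows.
\item These are upper bounds for HIL-N. We do not claim that the order $n^{2/3}$ is optimal among all algorithms.
\end{enumerate}

\section{Comparison with Existing Proofs}\label{sec:compare}
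The proofs in~\cite{MCG} first sort the confidence values and decompose the cumulative loss over the resulting intervals. They then bound the total weight twice, once for each algorithm, and for HIL-N they exchange a minimum with an expectation. The sorting and the exchange are easily avoided by fixing $\theta^*$ at the start. What remains is the simplest earlier route that we know of: the textbook full-information and label-efficient proofs~\cite{CBL}, run with a uniform prior on $[0,1]$. TABLE~\ref{tab} compares our proof with that route.

\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|p{2.15cm}|p{3.05cm}|p{2.25cm}|}
\hline
&Earlier route&This paper\\\hline\hline
Analyses of the total weight&two&one\\\hline
Analytic inequalities&Hoeffding's lemma,\newline $e^{-y}\le1-y+y^2/2$,\newline $\ln(1+y)\le y$&two-point case of Hoeffding's lemma, proved in place\\\hline
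Estimates&must be nonnegative&arbitrary reals\\\hline
Moments needed&of the pseudo loss, averaged over the random weights&of the scalar $x_t$\\\hline
Estimation term&$n\eta/(2\epsilon)$&$n\eta/(8\epsilon)$\\\hline
\end{tabular}
\caption{What is needed to prove both regret bounds.}\label{tab}
\end{table}

Neither of the two earlier analyses covers the other. The full-information bound with range $1/\epsilon$ implies \eqref{eq:oldN} only for $\epsilon\ge1/4$. The quadratic expansion with exact losses gives $n\eta/2$ and so misses \eqref{eq:oldF}. For HIL-F alone, our argument is the textbook one specialised to two-valued losses. The simplification lies in HIL-N, whose separate analysis is reduced to the mean and variance of one coin.

\section{Conclusion}\label{sec:conclusion}
We revisited the regret bounds for HIL-F and HIL-N and showed that both follow from one inequality for real sequences. Charging each round for its realised saving, and averaging only afterwards, removes the need for a separate analysis under no-local feedback. It also improves the HIL-N bound for every choice of parameters. A natural next step is to try the same approach on two-threshold policies~\cite{H2T2}, where the loss in a round takes three values.

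\appendices

\section{Proof of Theorem~\ref{thm:F}}\label{app:F}
\begin{proof}
Here $x_t=\beta-Y_t$ and $\E[A_t]=q_t$. By \eqref{eq:regret}, the left side of \eqref{eq:main} is $R_n$. On the right side, $x_t^2\le1$.
\end{proof}

\section{Proof of Theorem~\ref{thm:N}}\label{app:N}
\begin{proof}
By \eqref{eq:x}, $\E[x_t]=\beta-Y_t$ and
\begin{equation}\label{eq:moment}
\E[x_t^2]=(\beta-Y_t)^2+Y_t^2\Big(\frac1\epsilon-1\Big)\le\frac1\epsilon .
\end{equation}
Since $q_t$ is a function of $Z_1,\dots,Z_{t-1}$, it is independent of $x_t$. Taking expectations in \eqref{eq:main} thus gives
\[
\sum_t\big(a_t-\E[q_t]\big)(\beta-Y_t)\le\frac{n\eta}{8\epsilon}+\frac1\eta\ln\frac1{\lmin}.
\]
Finally, $\E[A_t]=(1-\epsilon)\E[q_t]$. By \eqref{eq:regret}, $R_n$ equals the left side plus $\epsilon\sum_t\E[q_t](\beta-Y_t)$, and this last term is at most $n\beta\epsilon$.
\end{proof}

\section{Proof of Corollary~\ref{cor}}\label{app:cor}
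\begin{proof}
The two claims are $R_n\le3B$ and $R_n\le9B/4$, respectively. If $B\ge n\beta$, then $\epsilon=1$ and every sample is offloaded, so $R_n\le n\beta\le B$. Otherwise $\epsilon=B/(n\beta)$, and \eqref{eq:newN} reads
\[
R_n\le2B+\frac{n^2\beta\Lambda}{8B^2}.
\]
The last term is $B$ for the first choice and $B/4$ for the second.
\end{proof}

\section{Imperfect L-ML}\label{app:imperfect}
Let offloading sample $t$ cost $\beta_t\ge0$, which may include a penalty for an L-ML error. As in \cite[Appendix~E]{MCG}, assume that these costs do not depend on the algorithm's coins and that $\beta_t$ replaces $\beta$ in the update of round $t$.

Condition on the costs. Lemma~\ref{lem:main} does not involve $\beta$, so Appendices~\ref{app:F} and~\ref{app:N} apply with $\beta_t$ in its place, provided we keep the exact second moment in \eqref{eq:moment}. For HIL-N this gives
\begin{align*}
R_n\le{}&\epsilon\sum_t\beta_t+\frac1\eta\ln\frac1{\lmin}\\
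&+\frac\eta8\sum_t\Big[(\beta_t-Y_t)^2+Y_t^2\Big(\frac1\epsilon-1\Big)\Big].
\end{align*}
For HIL-F, omit the first sum and set $\epsilon=1$.

If all $\beta_t\le1$, each bracket is at most $1/\epsilon$. Averaging over the costs, Theorems~\ref{thm:F} and~\ref{thm:N} then hold with $\sum_t\E[\beta_t]$ in place of $n\beta$. If only $\beta_t\le2$, as when an L-ML error costs no more than an S-ML error, each bracket is at most $4/\epsilon$. In that case \eqref{eq:oldN} holds with the same replacement.

\end{document}
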